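# Noise and isotropy in a parallel farthest-point method for common variational inclusion and common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel method of Mouktonglang, Poochinapan and Suparatulatorn computes $K$ candidates and moves to the farthest one. We ask which noise this rule tolerates when the candidates carry independent square-integrable errors and the moves are damped by Robbins–Monro weights. Let $K\ge3$ and let the errors be regular, for instance Gaussian or bounded. In $\mathbb R^N$, $N\ge2$, the method almost surely solves every consistent problem of its class if and only if each error is isotropic and the ranges of their lengths overlap. In infinite dimensions it tolerates no nonzero regular noise. With centered anisotropic Gaussian errors, it can converge to a wrong point even for projections onto three segments. For least-squares signal recovery with nondegenerate Gaussian measurement noise, it succeeds for all jointly injective filters if and only if the noise is white.

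## 1. Introduction

Let $\mathcal H$ be a separable real Hilbert space of dimension at least two, let $K\ge2$, and put $\mathcal K=\{1,\dots,K\}$. Given $F_i,S_i:\mathcal H\to\mathcal H$ and $G_i:\mathcal H\to2^{\mathcal H}$, the common variational inclusion and common fixed point problem asks for a point of
$$\Phi=\{x\in\mathcal H:\ 0\in(F_i+G_i)x\text{ and }x=S_ix\text{ for all }i\in\mathcal K\}.\tag{1.1}$$
Mouktonglang, Poochinapan and Suparatulatorn [12] proved a weak convergence theorem for the following method.

> **Algorithm 1** ([12, Algorithm 3])
>
> **Initialization:** Take $\lambda_i\in(0,1)$, $\gamma_1^i>0$ and $v_0,v_1\in\mathcal H$.
>
> **Step 1.** Put $r_k=v_k+\xi_k(v_k-v_{k-1})$ and $s_k^i=(I+\gamma_k^iG_i)^{-1}(r_k-\gamma_k^iF_ir_k)$.
>
> **Step 2.** Put $t_k^i=s_k^i-\gamma_k^i(F_is_k^i-F_ir_k)$ and $u_k^i=\alpha_k^it_k^i+(1-\alpha_k^i)S_it_k^i$. Reading a quotient with zero denominator as $+\infty$, put
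> $$\gamma_{k+1}^i=\min\Big\{\frac{\lambda_iq_k^i\|r_k-s_k^i\|}{\|F_ir_k-F_is_k^i\|},\ \gamma_k^i+p_k^i\Big\}.$$
>
> **Step 3.** Let $v_{k+1}$ be a candidate $u_k^i$ farthest from $r_k$.

In [12] the method recovers a signal seen through several filters, each with its own noise. This suggests a question about Step 3. *If every candidate is observed with a fresh random error, which errors can be averaged out?*

For one nonexpansive mapping in finite dimensions, zero mean and bounded variance suffice [2]. The stochastic methods of [5, 6] activate operators at random rather than by comparing noisy outputs, and the recent studies of remotest-point controls in [1, 3] are deterministic. It is well known that selecting the best of several noisy values creates a bias [14, 16]. Here the main issue is a bias in *direction*. Central symmetry of the noise controls such a bias for gradient clipping [4], but it turns out not to do so for Step 3. We know of no earlier treatment of this question.

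For $K\ge3$ regular errors (Definition 2.2) in $\mathbb R^N$, Theorem 3.2 gives a necessary and sufficient condition. Its counterexamples use discontinuous quasi-nonexpansive mappings, which [12] allows. Theorem 3.3 obtains the same failure from projections onto $K\ge3$ segments, provided that the errors are centered Gaussian or that all but one are small. Section 4 treats signal recovery.

Two identification arguments below are adapted from Kotlarski [11] and Eaton [7]. The geometry behind Theorem 3.3 is a probabilistic counterpart of the theorem of Klee [10] and Garkavi [8] on Chebyshev centers and convex hulls.

## 2. Preliminaries

**Definition 2.1.** A mapping $S$ with $Fix(S)\ne\emptyset$ is *$\mu$-demicontractive*, where $\mu\in[0,1)$, if
$$\|Sx-p\|^2\le\|x-p\|^2+\mu\|x-Sx\|^2\qquad(x\in\mathcal H,\ p\in Fix(S)).$$
It is *quasi-nonexpansive* if $\mu=0$. We call $I-S$ *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $Sx=x$.

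Fix independent random vectors $\varepsilon^1,\dots,\varepsilon^K$, called the *errors*, with $\sigma^2:=\mathbb E\max_i\|\varepsilon^i\|^2<\infty$.

**Definition 2.2.**

(i) A random vector $\varepsilon$ is *isotropic* if $\langle n,\varepsilon\rangle$ has the same law for all unit vectors $n$.

(ii) It is *regular* if, for every $n$, the characteristic function of $\langle n,\varepsilon\rangle$ vanishes identically on no open interval.

(iii) The errors *overlap* if $\max_i\operatorname{ess\,inf}\|\varepsilon^i\|\le\min_i\operatorname{ess\,sup}\|\varepsilon^i\|$.

In $\mathbb R^N$, isotropy is invariance of the law under orthogonal maps. In infinite dimensions it forces $\varepsilon=0$, since $\langle n_j,\varepsilon\rangle\to0$ along an orthonormal sequence. If $\mathbb Ee^{c\|\varepsilon\|}<\infty$ for some $c>0$, then $\varepsilon$ is regular by analyticity. Errors overlap if they have a common law, or if every support contains $0$.

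For $d=(d^1,\dots,d^K)\in\mathcal H^K$, let $\iota$ be the least index maximizing $\|d^i+\varepsilon^i\|$. Put
$$D_i(d)=\mathbb E\big[(d^i+\varepsilon^i)\mathbf 1_{\iota=i}\big],\qquad D(d)=\sum_iD_i(d),\qquad\Psi(d)=\tfrac12\mathbb E\max_i\|d^i+\varepsilon^i\|^2.$$
The function $\Psi$ is convex and Lipschitz on bounded sets. Bounding the maximum at $\tilde d$ from below by its $\iota$-th term gives
$$\Psi(\tilde d)\ge\Psi(d)+\sum_i\langle D_i(d),\tilde d^i-d^i\rangle.\tag{2.2}$$
We write $\mathbb E_k$ for conditional expectation with respect to a filtration $\{\mathcal F_k\}$.

**Lemma 2.1** ([13]). *Let $Z_k,\beta_k,\chi_k,\phi_k$ be nonnegative, finite and adapted. Suppose that $\mathbb E_kZ_{k+1}\le(1+\beta_k)Z_k+\chi_k-\phi_k$ and $\sum(\beta_k+\chi_k)<\infty$ almost surely. Then, almost surely, $\{Z_k\}$ converges and $\sum\phi_k<\infty$.*

**Lemma 2.2.** *Let $v_{k+1}=v_k+a_kY_k$ be an adapted sequence, with $v_1$ deterministic, $a_k>0$, $\sum a_k=\infty$ and $\sum a_k^2<\infty$. Let $V\ge0$ have an $\ell$-Lipschitz gradient, and let $\phi\ge0$ be continuous. Suppose that, whenever $V(v_k)\le\Lambda$,*
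$$\langle\nabla V(v_k),\mathbb E_kY_k\rangle\le-\phi(v_k),\qquad\mathbb E_k\|Y_k\|^2\le B(1+V(v_k)).$$
*Then, outside an event of probability at most $e^{\ell B\sum a_k^2}(1+V(v_1))/(1+\Lambda)$, the sequence $\{V(v_k)\}$ stays in $[0,\Lambda]$ and converges, and $\liminf\phi(v_k)=0$.*

*Proof.* By the descent inequality for $V$, the process
$$(1+V(v_k))\prod_{j\ge k}(1+\ell Ba_j^2)+\sum_{j<k}a_j\phi(v_j),$$
stopped when $V(v_k)$ first exceeds $\Lambda$, is a nonnegative supermartingale. Apply the maximal inequality and the supermartingale convergence theorem. □

In every application, $\ell$ and $B$ will be independent of $\Lambda$, so the exceptional probability tends to zero as $\Lambda\to\infty$.

For $\beta\in\mathbb R^K$ and a unit vector $n$, put
$$g_\beta(n)=\mathbb E\max_i\big(\langle n,\varepsilon^i\rangle+\beta_i\big).$$
The next lemma is a variant of Kotlarski's lemma [11]. For the related identification problem in choice models, see [15].

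**Lemma 2.3.** *Let $K\ge3$ and let the errors be regular. If every $g_\beta$ is constant on the unit sphere, then every error is isotropic.*

*Proof.* Put $X_i=\langle n,\varepsilon^i\rangle$. Taking $\beta_i=0$ and $\beta_j\to-\infty$ for $j\ne i$ shows that $\mathbb EX_i$ does not depend on $n$. The right derivative of $g_\beta(n)$ in $\beta_K$ is
$$\mathbb P(X_i-X_K\le\beta_K-\beta_i\text{ for all }i<K),$$
so the joint law of these differences does not depend on $n$ either.

Let $\varphi_i$ and $\tilde\varphi_i$ be the characteristic functions of $X_i$ for two choices of $n$. For any three distinct indices, say $1,2,3$, we obtain
$$\prod_{i=1}^3\varphi_i(\theta_i)=\prod_{i=1}^3\tilde\varphi_i(\theta_i)\qquad\text{if }\theta_1+\theta_2+\theta_3=0.\tag{2.3}$$
Near zero, the functions $l_i=\log(\tilde\varphi_i/\varphi_i)$ are differentiable, satisfy $l_i(0)=l_i'(0)=0$, and obey
$$l_1(\theta_1)+l_2(\theta_2)+l_3(-\theta_1-\theta_2)=0.$$
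Differentiating in $\theta_1$ and setting $\theta_2=-\theta_1$ gives $l_1'=0$. Hence $\varphi_i=\tilde\varphi_i$ on some interval $(-T,T)$, for all $i$.

If $|\theta_1|<2T$, regularity provides $\theta_2,\theta_3\in(-T,T)$ with sum $-\theta_1$ and $\varphi_2(\theta_2)\varphi_3(\theta_3)\ne0$. By (2.3), the equality extends to $(-2T,2T)$, and by induction to $\mathbb R$. □

## 3. Main results

We work under the following assumptions, for all $i\in\mathcal K$.

**Assumption 1.** $F_i$ is monotone and Lipschitz continuous, $G_i$ is maximal monotone, $S_i$ is Borel and $\mu_i$-demicontractive, $I-S_i$ is demiclosed at zero, and $\Phi\ne\emptyset$.

**Assumption 2.** The deterministic parameters satisfy $p_k^i\ge0$, $\sum_kp_k^i<\infty$, $1\le q_k^i\to1$ and $\mu_i<\inf_k\alpha_k^i\le\sup_k\alpha_k^i<1$. The weights $a_k\in(0,1]$ satisfy $\sum a_k=\infty$ and $\sum a_k^2<\infty$.

**Assumption 3.** The vectors $\varepsilon_k^i$ are independent, and $\varepsilon_k^i$ has the law of $\varepsilon^i$. With $\mathcal F_k$ generated by the errors before iteration $k$, the parameter $\xi_k\ge0$ is $\mathcal F_k$-measurable and $\sum\xi_k\|v_k-v_{k-1}\|<\infty$ almost surely.

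> **Algorithm 2**
>
> Perform the initialization and Steps 1–2 of Algorithm 1.
>
> **Step 3.** Put $d_k^i=u_k^i-r_k$. Let $i_k$ be the least index maximizing $\|d_k^i+\varepsilon_k^i\|$, and put
> $$v_{k+1}=r_k+a_k\big(d_k^{i_k}+\varepsilon_k^{i_k}\big).$$

With zero errors and $a_k=1$, this formula is Step 3 of Algorithm 1.

**Definition 3.3.** The errors are *admissible* if, under Assumptions 1–3, the sequence $\{v_k\}$ always converges weakly to a point of $\Phi$, almost surely.

The errors *mislead* a class of problems if the following holds for $\xi_k=0$ and $\alpha_k^i=\frac12$. For all weights $\{a_k\}$ as in Assumption 2, every $v_1$ and every $\eta>0$, some problem in the class satisfies Assumption 1 and has a point $z\notin\Phi$ with $\mathbb P(v_k\to z)\ge1-\eta$.

**Lemma 3.4.** *Let $\mathcal H=\mathbb R^N$, and let the errors be isotropic and overlap. Then $D_i(d)=\omega_i(d)d^i$ with $\omega_i(d)\ge0$. Moreover,*
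$$\sum_i\omega_i(d)\|d^i\|^2\ge\psi\big(\max_i\|d^i\|\big)$$
*for a nondecreasing function $\psi\ge0$ that is positive on $(0,\infty)$.*

*Proof.* Let $Q$ be the identity on $\mathbb Rd^i$ and minus the identity on its orthogonal complement. Replacing $\varepsilon^i$ by $Q\varepsilon^i$ changes neither $\iota$ nor the joint law of the errors. Thus $QD_i(d)=D_i(d)$, that is, $D_i(d)\in\mathbb Rd^i$.

The convex function $\Psi$ depends only on the norms $\|d^i\|$, so it is nondecreasing in each of them. Using (2.2) with $d^i$ replaced by $0$ gives $\langle D_i(d),d^i\rangle\ge0$. Using it with $\tilde d=0$ gives
$$\sum_i\omega_i(d)\|d^i\|^2\ge\Psi(d)-\Psi(0)\ge\max_i\psi_i(\|d^i\|).$$
Here $\psi_i(t)=\Psi(0,\dots,tn,\dots,0)-\Psi(0)$, with $tn$ in position $i$ and $\|n\|=1$.

Let $t>0$ and $T=\max_{j\ne i}\|\varepsilon^j\|$. We always have
$$\tfrac12\max\{\|\varepsilon^i+tn\|^2,T^2\}+\tfrac12\max\{\|\varepsilon^i-tn\|^2,T^2\}\ge\max\{\|\varepsilon^i\|^2,T^2\},$$
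and the inequality is strict when $\|\varepsilon^i+tn\|>T$. This event has positive probability, by independence and
$$\operatorname{ess\,sup}\|\varepsilon^i+tn\|=t+\operatorname{ess\,sup}\|\varepsilon^i\|>\operatorname{ess\,inf}T.$$
Hence $\psi_i(t)>0$, and we take $\psi=\min_i\psi_i$. □

**Theorem 3.1.** *In $\mathbb R^N$, isotropic errors that overlap are admissible.*

*Proof.* Put $\varrho_k^i=\lambda_iq_k^i\gamma_k^i/\gamma_{k+1}^i$. We use [12, Lemmas 3.4 and 3.5], whose proofs do not depend on how $r_k$ is formed. They state that $\gamma_k^i$ has a positive limit, that $\|t_k^i-r_k\|\le(1+\varrho_k^i)\|r_k-s_k^i\|$, and that for $v\in\Phi$,
$$\|u_k^i-v\|^2\le\|r_k-v\|^2-[1-(\varrho_k^i)^2]\|r_k-s_k^i\|^2-(1-\alpha_k^i)(\alpha_k^i-\mu_i)\|S_it_k^i-t_k^i\|^2.$$
The event $\Omega_k=\{\varrho_k^i\le(1+\lambda_i)/2\text{ for all }i\}$ belongs to $\mathcal F_k$ and occurs for all large $k$. On it, for a constant $c>0$,
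$$2\langle d_k^i,r_k-v\rangle\le-\|d_k^i\|^2-c\|r_k-s_k^i\|^2-c\|S_it_k^i-t_k^i\|^2.\tag{3.4}$$
In particular, $\|d_k^i\|\le2\|r_k-v\|$. Lemma 3.4 now gives, on $\Omega_k$,
$$\mathbb E_k\|v_{k+1}-v\|^2\le(1+8a_k^2)\|r_k-v\|^2+2\sigma^2a_k^2-a_k\psi\big(\max_i\|d_k^i\|\big).$$
This holds everywhere after adding a finite $\mathcal F_k$-measurable term that vanishes on $\Omega_k$. Also, with $\theta_k=\xi_k\|v_k-v_{k-1}\|$,
$$\|r_k-v\|^2\le(1+\theta_k)\|v_k-v\|^2+\theta_k+\theta_k^2.$$
Apply Lemma 2.1 for $v$ in a countable dense subset of $\Phi$. Almost surely, $\|v_k-v\|$ converges for every $v\in\Phi$, and $\liminf_k\max_i\|d_k^i\|=0$.

Choose a subsequence along which all $d_k^i\to0$ and $r_k\to\bar r$. By (3.4), along it we have $s_k^i,t_k^i\to\bar r$ and $S_it_k^i-t_k^i\to0$. Hence $\bar r\in Fix(S_i)$. Passing to the limit in
$$(r_k-s_k^i)/\gamma_k^i-F_ir_k\in G_is_k^i$$
gives $0\in(F_i+G_i)\bar r$. Thus $\bar r\in\Phi$, and the convergent sequence $\|v_k-\bar r\|$ has limit zero. □

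If the $K$ observed candidates are averaged instead, the same proof works with $\omega_i=1/K$ for all centered errors in $\mathbb R^N$. For such errors, the failures below are therefore caused by the selection rule.

**Lemma 3.5.** *If some $g_\beta$ is not constant on the unit sphere, then the errors mislead the problems with $F_i=G_i=0$ and quasi-nonexpansive $S_i$.*

*Proof.* On some great circle, $g_\beta$ is a nonconstant periodic Lipschitz function. Its derivative is therefore positive at some point $n$, with unit tangent $m\perp n$. Let $\mathcal I$ be the random set of indices maximizing $\langle n,\varepsilon^i\rangle+\beta_i$. Computing the derivative from the left gives
$$3\delta:=\mathbb E\min_{i\in\mathcal I}\langle m,\varepsilon^i\rangle>0.$$

Put $d_*^i=(R+\beta_i)n-\delta m$. As $R\to\infty$, we have $\|d_*^i+\varepsilon^i\|-R\to\langle n,\varepsilon^i\rangle+\beta_i$, so the selected index eventually lies in $\mathcal I$. By Fatou's lemma, we can fix $R$ with $\langle m,D(d_*)\rangle>\delta$. Choose $\kappa>0$ such that $\langle e,D(d_*)\rangle\le-\delta$ for all unit vectors $e$ with $1+\langle e,m\rangle\le\kappa$.

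Writing $e=y/\|y\|$, define
$$d^i(y)=\begin{cases}d_*^i&\text{if }y=0\text{ or }1+\langle e,m\rangle\le\kappa,\\-\kappa^{-1}(\sigma+\delta)(e+m)&\text{otherwise.}\end{cases}$$
These vectors are bounded by a constant $C$. In the second case they are all equal, so $\|D(d(y))-d^1(y)\|\le\sigma$. In both cases,
$$\langle d^i(y),m\rangle\le-\delta,\qquad\langle D(d(y)),y\rangle\le-\delta\|y\|.\tag{3.5}$$

Given $\Lambda$, let $p=-Lm$ with $L>\sqrt\Lambda$. Put $S_iy=y+2d^i(y)$ if $\|y\|^2\le\Lambda$, and $S_iy=p$ otherwise. In the first case,
$$\|S_iy-p\|^2-\|y-p\|^2\le4\big(C\sqrt\Lambda+C^2-L\delta\big),$$
which is negative for large $L$. Also $\|y-S_iy\|\ge\min\{2\delta,\|y-p\|\}$ for all $y$. Hence $S_i$ is quasi-nonexpansive, $I-S_i$ is demiclosed at zero, and $\Phi=\{p\}$.

While $\|v_k\|^2\le\Lambda$, we have $d_k^i=d^i(v_k)$. By (3.5), Lemma 2.2 applies with $V(y)=\|y\|^2$, $\phi(y)=2\delta\|y\|$ and $B=(C+\sigma)^2$. For large $\Lambda$, it gives $v_k\to0\notin\Phi$ with probability at least $1-\eta$. □

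**Theorem 3.2.** *Let $K\ge3$ and let the errors be regular.*

*(i) If one error is not isotropic, then the errors mislead the problems with $F_i=G_i=0$ and quasi-nonexpansive $S_i$. In infinite dimensions, this happens unless all errors vanish.*

*(ii) In $\mathbb R^N$, $N\ge2$, the errors are admissible if and only if they are all isotropic and overlap.*

*Proof.* Part (i) follows from Lemmas 2.3 and 3.5. In view of Theorem 3.1, it remains to consider isotropic errors with
$$\delta=\operatorname{ess\,inf}\|\varepsilon^j\|-\operatorname{ess\,sup}\|\varepsilon^i\|>0$$
for some $i\ne j$. Let $G_i$ be the normal cone of $\{0\}$ and let all other $G_l$ vanish. Take $F_l=0$ and $S_l=I$ for all $l$, and $\xi_k=0$. Then $\Phi=\{0\}$.

When $\|v_k\|<\delta$, the index $i$ is almost surely not selected. The move is then $a_kY_k'$, where $Y_k'$ is the longest of the $\varepsilon_k^l$, $l\ne i$. The $Y_k'$ are independent, isotropic and nonzero, hence centered and atomless.

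If $v_k\to0$, then $v_{k_0}=-\sum_{k\ge k_0}a_kY_k'$ for some $k_0$. For each fixed $k_0$, the right side is atomless and independent of the left side. Thus $\mathbb P(v_k\to0)=0$. □

**Corollary 3.1.** *Let $\varepsilon$ be a square-integrable random vector in $\mathbb R^N$, $N\ge2$, regular or not. Then $K$ independent copies of $\varepsilon$ are admissible for every $K\ge2$ if and only if $\varepsilon$ is isotropic.*

*Proof.* Sufficiency is Theorem 3.1. For necessity, we use the classical fact that expected maxima determine a law (compare [9]). If $Q_n$ is the quantile function of $\langle n,\varepsilon\rangle$, then
$$g_0(n)=K\int_0^1Q_n(t)t^{K-1}\,dt.$$
By Lemma 3.5, these numbers do not depend on $n$. By the Weierstrass theorem, neither does $Q_n$. □

We now turn to projections. A *segment problem* has $F_i=0$, $S_i=I$ and $G_i$ equal to the normal cone of a closed segment $C_i$, so that $u_k^i=P_{C_i}r_k$.

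For points $c_1,\dots,c_K$, put $\Psi_c(y)=\Psi(c_1-y,\dots,c_K-y)$, and call the minimizer of $\Psi_c$ their *center*. Without noise, this is the Chebyshev center. A *selection* is a family of random variables $\pi_i\ge0$ with sum $1$.

**Lemma 3.6.** *There are a point $z$ and a selection $\pi$, supported on the indices maximizing $\|c_i+\varepsilon^i-z\|$, such that*
$$z=\mathbb E\sum_i\pi_i(c_i+\varepsilon^i).\tag{3.6}$$
*Any such $z$ is the unique center, and*
$$\Psi_c(y)\ge\Psi_c(z)+\tfrac12\|y-z\|^2\qquad(y\in\mathcal H).\tag{3.7}$$

*Proof.* Put $U_i=c_i+\varepsilon^i$. The selections form a bounded closed convex subset of $(L^2)^K$. On it, the continuous concave function
$$\mathbb E\sum_i\pi_i\|U_i\|^2-\Big\|\mathbb E\sum_i\pi_iU_i\Big\|^2$$
has a maximizer $\pi$. Define $z$ by (3.6). The first-order condition says that $\pi$ also maximizes $\mathbb E\sum\pi_i\|U_i-z\|^2$ with $z$ fixed, so $\pi$ is supported on the maximizing indices.

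For any such pair $(z,\pi)$,
$$\Psi_c(y)\ge\tfrac12\mathbb E\sum_i\pi_i\|U_i-y\|^2=\Psi_c(z)+\tfrac12\|y-z\|^2.\qquad\square$$

**Lemma 3.7.** *If some points $c_1,\dots,c_K$ on a line $\mathbb Rn$ have their center $z$ off that line, then the errors mislead the segment problems.*

*Proof.* Choose a unit vector $m\perp n$ with $\delta=\langle z,m\rangle>0$, and put $C_i=[c_i,-Lm]$. These segments have a common point, and none contains $z$.

Let $P$ be the projection onto $\{y:\langle y,m\rangle\ge0\}$, and put
$$V(y)=\tfrac12\|Py-z\|^2+\delta\|y-Py\|.$$
Then $\nabla V(y)=Py-z$, and each set $\{V\le\Lambda\}$ is bounded.

On this set, for large $L$, we have $P_{C_i}y=c_i+\langle y-c_i,e_i\rangle^+e_i$, where the unit direction $e_i$ of $C_i$ tends to $-m$. Hence $d^i:=P_{C_i}y-y$ converges uniformly to $c_i-Py$ as $L\to\infty$. For large $L$, the two are equal wherever $\langle y,m\rangle\ge\delta/2$.

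By (2.2), with $h=Py-z$,
$$\langle D(d),h\rangle\le\Psi(d^1+h,\dots,d^K+h)-\Psi(d).$$
When $d^i=c_i-Py$ for all $i$, the right side is $\Psi_c(z)-\Psi_c(Py)\le-\frac12\|h\|^2$. Where $\langle y,m\rangle<\delta/2$, we have $\|h\|\ge\delta/2$, which absorbs the uniformly small perturbation. So, for large $L$, on $\{V\le\Lambda\}$,
$$\langle D(d),\nabla V(y)\rangle\le-\tfrac14\|Py-z\|^2,\qquad\|d^i\|\le\|c_i-z\|+\|Py-z\|+1.$$

Take $\Lambda$ large, and then $L$ large. By Lemma 2.2, with probability at least $1-\eta$, the sequence $V(v_k)$ converges and $\liminf\|Pv_k-z\|=0$. Since $\|Py-z\|<\delta$ implies $Py=y$, it follows that $V(v_k)\to0$ and $v_k\to z$. □

**Lemma 3.8.** *Let $\|n\|=1$, and suppose that any $K$ points of $\mathbb Rn$ have their center in $\mathbb Rn$. Let $J\subset\mathcal K$. For $i\in J$, take $\beta_i\in\mathbb R$ and $\tau_i=\pm1$, with both signs occurring. Then there are $t\in\mathbb R$ and a selection $(\pi_i)_{i\in J}$, supported on the indices maximizing the scores $\beta_i+\tau_i(\langle n,\varepsilon^i\rangle-t)$, such that*
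$$\sum_{i\in J}\tau_i\mathbb E\pi_i=0,\qquad\mathbb E\sum_{i\in J}\pi_i\varepsilon^i\in\mathbb Rn.\tag{3.8}$$

*Proof.* Take $c_i=\tau_i(R+\beta_i)n$ for $i\in J$, and $c_i=0$ otherwise. Let $t_Rn$ and $\pi^R$ be given by Lemma 3.6.

The numbers $\sqrt{2\Psi_c(y)}$ and $\max_i\|c_i-y\|$ differ by at most $\sigma$. Since both signs occur, comparing $y=t_Rn$ with $y=0$ shows that $t_R$ stays bounded as $R\to\infty$. Along a sequence, $t_R\to t$ and $\pi^R\rightharpoonup\pi$ in $(L^2)^K$.

Pointwise, $\|c_i+\varepsilon^i-t_Rn\|-R$ tends to the score of $i$ if $i\in J$, and to $-\infty$ otherwise. So $\pi$ has the stated support. Dividing (3.6) by $R$ gives the first assertion of (3.8) in the limit. Testing (3.6) against vectors orthogonal to $n$ gives the second. □

**Theorem 3.3.** *Let $K\ge3$, and suppose that $\varepsilon^1$ is not isotropic. The errors mislead the segment problems in each of the following cases:*

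*(i) all errors are centered Gaussian;*

*(ii) $\sum_{i\ge2}\mathbb E\|\varepsilon^i\|^2$ is below a positive threshold that depends on $K$ and the law of $\varepsilon^1$. No regularity is required in this case.*

*Proof.* By Lemma 3.7, it suffices to show that the hypothesis of Lemma 3.8 fails for some $n$. For orthogonal unit vectors $n,m$, write $X_i=\langle n,\varepsilon^i\rangle$ and $W_i=\langle m,\varepsilon^i\rangle$.

(i) The covariance of $\varepsilon^1$ is not a multiple of the identity. So we can choose $n\perp m$ such that the numbers $\kappa_i=\mathbb E[X_iW_i]$ satisfy $\kappa_1\ne0$. Suppose that Lemma 3.8 applies to $n$.

First take $J=\{1,j\}$, signs $(+,-)$ and $\beta=0$. Since $X_1+X_j$ has a density $f$, the first condition in (3.8) gives $\pi_1=\mathbf 1_{X_1+X_j>0}$. The second gives
$$0=\mathbb E[(W_1-W_j)\pi_1]=(\kappa_1-\kappa_j)f(0).$$
Thus all $\kappa_j$ equal $\kappa_1$. In particular, every $X_j$ has a positive density $f_j$.

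Now take $J=\{1,2,3\}$, signs $(+,+,-)$ and $\beta=0$, and fix the resulting $t$. Let $w_i(h)$ be the probability that $i$ has the largest score when each $X_j$ is replaced by $X_j+h_j$. Gaussian integration by parts gives $\mathbb E[W_i\pi_i]=\kappa_1\partial_iw_i(0)$.

The function $w_3$ depends only on $h_1+h_3$ and $h_2+h_3$, so $\partial_3w_3=\partial_1w_3+\partial_2w_3$. Together with $w_1+w_2+w_3=1$, this gives
$$\sum_i\partial_iw_i(0)=-\partial_1w_2(0)-\partial_2w_1(0)=\mathbb E\big[f_1(X_2)\mathbf 1_{X_2+X_3>2t}+f_2(X_1)\mathbf 1_{X_1+X_3>2t}\big]>0,$$
contrary to (3.8).

(ii) Replacing $\varepsilon^2,\dots,\varepsilon^K$ by zero changes $\sqrt{2\Psi_c}$ by at most $(\sum_{i\ge2}\mathbb E\|\varepsilon^i\|^2)^{1/2}$. By (3.7), the center of fixed points $c_i$ is continuous under this change. We may therefore assume that these errors vanish. Suppose that Lemma 3.8 applies to every $n$.

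Fix a plane through $0$ and project the law of $\varepsilon^1$ onto it. Only countably many lines contain two atoms or are charged by the atomless part of the projected law. Hence, for all but countably many orthonormal pairs $n,m$ in the plane, $W=W_1$ is almost surely constant on each level set of $X=X_1$. Fix such a pair, and put
$$\nu(E)=\mathbb E[W\mathbf 1_{X\in E}],\qquad E_+=\{x:\mathbb P(X>x)<\tfrac12\},\qquad x_0=\inf E_+.$$
We show that the signed measure $\nu$ is zero.

Let $x\in E_+$ with $\mathbb P(X=x)=0$. Take $J=\{1,2,3\}$, signs $(+,+,-)$ and $\beta=(-x,0,0)$. The scores are $X-x-t$, $-t$ and $t$. Since $\mathbb E\pi_3=\frac12$, we have $t\ge0$. If $t>0$, then $\pi_2=0$ and $\frac12=\mathbb E\pi_1\le\mathbb P(X>x)$, which is false. So $t=0$ and $\pi_1=\mathbf 1_{X>x}$. By (3.8), $\nu((x,\infty))=0$. Such $x$ are dense in $E_+$, so $\nu$ vanishes on $(x_0,\infty)$.

If $x_0\in E_+$, then $\mathbb P(X>x_0)<\frac12\le\mathbb P(X\ge x_0)$. Take $J=\{1,3\}$, signs $(+,-)$ and $\beta=0$. We obtain $\mathbf 1_{X>2t}\le\pi_1\le\mathbf 1_{X\ge2t}$ and $\mathbb E\pi_1=\frac12$. These force, almost surely,
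$$\mathbf 1_{X>x_0}\le\pi_1\le\mathbf 1_{X\ge x_0},\qquad\text{with }\mathbb E[\pi_1\mathbf 1_{X=x_0}]>0.$$
Since $\mathbb E[\pi_1W]=0$, the constant value of $W$ on $\{X=x_0\}$ is zero. Thus $\nu$ vanishes on $E_+$ in all cases.

Replacing $n$ by $-n$ shows that $\nu$ also vanishes on $\{x:\mathbb P(X<x)<\frac12\}$. The remaining points satisfy $\mathbb P(X<x)=\mathbb P(X>x)=\frac12$ and form a null set for $X$. Hence $\nu=0$.

We finish as in [7]. As $n$ turns in the plane, the derivative of $\mathbb Ee^{\mathrm i\theta X}$ is $\mathrm i\theta\,\mathbb E[We^{\mathrm i\theta X}]$. It is continuous and vanishes outside a countable set of directions. So the law of $X$ is constant on the unit circle of every plane, and $\varepsilon^1$ is isotropic, a contradiction. □

**Remark 3.1.** Part (i) is false for $K=2$. For two errors with a common centrally symmetric law, the substitution $(\varepsilon^1,\varepsilon^2)\mapsto(-\varepsilon^2,-\varepsilon^1)$ shows that the center of two points is their midpoint.

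For intersecting segments, put $V=\frac14\sum_i\operatorname{dist}^2(\cdot,C_i)$. Then (2.2) and (3.7) give $\langle D,\nabla V\rangle\le-\frac12\|\nabla V\|^2$. The sublevel sets of $V$ are bounded, and $V(y)\le\|\nabla V(y)\|\,\|y-p\|$ for $p\in\Phi$. So Lemma 2.2 yields $V(v_k)\to0$ almost surely when $\xi_k=0$.

**Remark 3.2.** We do not characterize admissibility for $K=2$, or for nonregular errors at a fixed $K$. We also leave open whether segment problems suffice in all cases of Theorem 3.2(i).

## 4. Application to signal recovery problem

Suppose that a signal $x\in\mathbb R^N$ is measured afresh at each iteration:
$$b_k^i=A_ix+e_k^i.$$
The filters $A_i\in\mathbb R^{M\times N}$ are nonzero and satisfy $\bigcap_i\ker A_i=\{0\}$. The $e_k^i$ are independent centered Gaussian vectors with covariances $\sigma_i^2\Gamma$, where $\sigma_i>0$ and $\Gamma$ is positive definite. We omit the $\ell_1$ penalty of [12] and impose no relation between $M$ and $N$.

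For $0<\zeta_i\le\|A_i\|^{-2}$, let $Y_k$ be the longest of the vectors $\zeta_iA_i^T(b_k^i-A_iv_k)$, and put $v_{k+1}=v_k+a_kY_k$. This is Algorithm 2 with
$$F_i=G_i=0,\quad\xi_k=0,\quad\alpha_k^i=\tfrac12,\quad S_i=I-2\zeta_iA_i^TA_i(\cdot-x),\quad\varepsilon_k^i=\zeta_iA_i^Te_k^i.$$
The errors now depend on the operators, so Theorem 3.2 does not decide convergence.

**Theorem 4.4.** *Let $\{a_k\}$ satisfy Assumption 2.*

*(i) If $\Gamma$ is a multiple of the identity, then $v_k\to x$ almost surely, for all such data.*

*(ii) Otherwise, for every $\eta>0$ there are such data with $K=3$, $N=2$, $\sigma_i=1$ and $v_1\ne x$ for which*
$$\mathbb P\big(\|v_k-x\|\ge\tfrac12\|v_1-x\|\text{ for all }k\big)\ge1-\eta.$$

*Proof.* (i) Put $h_i=A_i(x-v_k)$, and use an orthonormal eigenbasis of $A_iA_i^T$. The indicator $\mathbf 1_{i_k=i}$ is a nondecreasing function of the absolute value of each coordinate of $h_i+e_k^i$. The coordinates of $e_k^i$ are independent and symmetric. For real $h,e$, the difference $|h+e|-|h-e|$ has the sign of $he$. Changing one sign at a time therefore gives
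$$\mathbb E_k[\langle h_i,e_k^i\rangle\mathbf 1_{i_k=i}]\ge0.$$
Consequently,
$$\langle x-v_k,\mathbb E_kY_k\rangle\ge\sum_i\zeta_i\,\mathbb P(i_k=i\mid\mathcal F_k)\,\|h_i\|^2.$$
These probabilities are bounded away from zero while $v_k$ stays in a bounded set. Apply Lemma 2.2 with $V=\|\cdot-x\|^2$ and $\phi$ a positive multiple of $V$, and let $\Lambda\to\infty$.

(ii) Let $x=0$ and $e\sim N(0,\Gamma)$. Choose $f$, not an eigenvector of $\Gamma$, with $\langle f,\Gamma f\rangle=1$. Then $X=\langle f,e\rangle$ is standard normal.

On the hyperplane $\langle f,g\rangle=1$, the continuous function $-\langle g,\Gamma f\rangle/\|g\|^2$ takes both zero and positive values. So we can fix $R\ge4$ such that every $\lambda>R-1$ admits $g$ with
$$\langle f,g\rangle=1,\qquad\langle g,\Gamma f\rangle=-\|g\|^2/\lambda.\tag{4.9}$$

Put $E_s=\{|X-s|>Rs\}$ and $\Theta(s)=\mathbb E[-X\mid E_s]/s$. The expansion of the Gaussian tail gives
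$$\Theta(s)=R-1+\frac{1+o(1)}{(R-1)s^2}\qquad(s\to\infty).$$
Choose $1\le s_1<s_2$ and $\lambda>R-1$ with $\Theta(s_1)>\lambda>\Theta(s_2)$, and take $g$ as in (4.9). Define
$$Z_s=\big(X-s,\ \kappa\langle g,e-sg\rangle\big),\qquad H(s,\rho)=\kappa\,\mathbb E\big[\langle g,e-sg\rangle\mathbf 1_{\|Z_s\|>\rho}\big].$$
Since $\mathbb E[\langle g,e\rangle\mid X]=\langle g,\Gamma f\rangle X$, we have
$$\lim_{\kappa\downarrow0}\frac{H(s,Rs)}\kappa=\frac{s\|g\|^2}\lambda\,\mathbb P(E_s)\,(\Theta(s)-\lambda).$$
Fix $\kappa>0$, and then $\delta>0$, so small that $\mathbb E\|Z_s\|^2\le3s^2$ on $[s_1,s_2]$ and
$$H(s_1,Rs_1+r)>0>H(s_2,Rs_2+r)\qquad(0\le r\le2\delta).\tag{4.10}$$

For a unit vector $f_0\in\mathbb R^M$ and a large number $L$, define
$$A_1y=\frac{y_1f+\kappa y_2g}{\kappa L},\qquad A_2y=(Ly_1+Ry_2)f_0,\qquad A_3y=(Ly_1-Ry_2)f_0.$$
Take $\zeta_1=\kappa L$ and $\zeta_2=\zeta_3=(L^2+R^2)^{-1}$. These data satisfy our requirements for large $L$.

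Write $s=y_2/L$ and $\rho=Rs+|y_1|$. As $L\to\infty$ with $(y_1,s)$ fixed, the three observed displacements at $y$ tend to
$$Z_s,\qquad(-y_1-Rs,0),\qquad(-y_1+Rs,0).$$
Let $(\Delta_1,\Delta_2)$ be the mean of the longest displacement. Since $\|Z_s\|$ has no atoms, dominated convergence gives $\Delta_2\to H(s,\rho)$, locally uniformly in $(y_1,s)$ for $s>0$. For $y_1\ne0$, the quantity $\operatorname{sign}(y_1)\Delta_1$ also converges locally uniformly. By Chebyshev's inequality, its limit is at most
$$-\rho+2\,\mathbb E\|Z_s\|^2/\rho\le-2\qquad(s_1\le s\le s_2).$$

Now put
$$V(y)=\frac{s_2}\delta\big((|y_1|-\delta)^+\big)^2+\Big(\sqrt{1+\operatorname{dist}^2(y_2,[s_1L,s_2L])}-1\Big).$$
On $\{V\le\Lambda\}$, the coordinate $y_1$ is bounded and $s$ is within $(1+\Lambda)/L$ of $[s_1,s_2]$. For large $L$, the two summands contribute to $\langle\nabla V,\Delta\rangle$ on this set as follows.

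- The first contributes at most $-2(s_2/\delta)(|y_1|-\delta)^+$.
- The second contributes at most $0$ if $|y_1|\le2\delta$, by (4.10), and at most $|\Delta_2|\le2s_2$ in any case.

Hence $\langle\nabla V,\Delta\rangle\le0$. The second moment of the selected displacement is at most $3s_2^2+2(Rs_2+|y_1|)^2+1\le B(1+V)$, with $B$ independent of $\Lambda$ and $L$.

Start at $v_1=(0,s_1L)$, take $\Lambda$ large, and then take $L$ large. By Lemma 2.2 with $\phi=0$, with probability at least $1-\eta$ the second coordinate of every $v_k$ is at least $s_1L-1-\Lambda\ge s_1L/2$. □

## 5. An explicit example

The mechanism can be checked by hand with two segments in $\mathbb R^2$. Let $\varepsilon^1=\pm(1,1)$ with equal probabilities, let $\varepsilon^2=0$, and take $c_1=(2,0)$ and $c_2=(-2,0)$.

The possible observed points are $(3,1)$, $(1,-1)$ and $(-2,0)$. Their squared distances from $z=(\frac12,\frac12)$ are $\frac{13}2$, $\frac52$ and $\frac{13}2$. Select the first index exactly when $\varepsilon^1=(1,1)$. This always selects a farthest point, and the mean selected point is
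$$\tfrac12(3,1)+\tfrac12(-2,0)=z.$$
By Lemma 3.6, $z$ is the center of $c_1$ and $c_2$.

The segments $[c_i,(0,-L)]$ meet only at $(0,-L)$. Nevertheless, the proof of Lemma 3.7 shows that Algorithm 2 with $\xi_k=0$, started at any fixed point, converges to $(\frac12,\frac12)$ with probability tending to one as $L\to\infty$. Both errors are bounded, centered and centrally symmetric.
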